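# A SIMPLER CONVERGENCE PROOF FOR A PROBABILITY-ONE HOMOTOPY FOR LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson, Billups, Mitchell, and Easterling proposed a probability-one homotopy for linear programs with linear complementarity constraints. Their main theorem assumes that the linear inequalities define a nonempty bounded polyhedron on which the reformulated complementarity constraints have a full rank Jacobian matrix. It asserts that, for almost all admissible starting data, the homotopy has a smooth zero curve, and that this curve reaches a Kuhn–Tucker point if either of the two multiplier vectors is bounded along it. A self-contained proof of this theorem is given here. One elementary inequality shows both that the curve approaches $\lambda=1$ and that its limit is stationary, so no earlier homotopy convergence theory is needed. The proof also accounts for the dependence of the initial shift and initial multiplier on the random data, which the published transversality computation omits.

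**Key words.** complementarity, globally convergent, homotopy algorithm, linear program, Sard's theorem, transversality

**AMS subject classifications.** 65H20, 65K10, 90C33

## 1. Introduction.

Linear programs with linear complementarity constraints (LPCCs) model bilevel, inverse, and nonconvex quadratic optimization problems [4]. Their natural nonlinear programming formulations violate most constraint qualifications [9], so algorithms commonly approach them through relaxed problems. Watson, Billups, Mitchell, and Easterling [11] combined a relaxation built from Mangasarian's nonlinear complementarity problem (NCP) functions [6] with the probability-one homotopy method of Chow, Mallet-Paret, and Yorke [2]. Their main result [11, Theorem 1] appears below as Theorem 1, with the same homotopy map, hypotheses, and conclusions.

The published proof first bounds the curve away from $\lambda=1$, one multiplier at a time, using an argument from the proof of Theorem 5.1 of Watson [10]. It then analyzes singular values. Finally, it replaces a possibly unbounded multiplier sequence by a finite multiplier, again following [10]. Here both appeals to [10] are replaced by one inequality with a three-line proof (Lemma 1). The whole convergence argument consists of that inequality and one short consequence (Lemma 2).

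The inequality comes from pairing the stationarity equation with a feasible point, a familiar device. It is used for infeasible interior point methods by Mizuno, Todd, and Ye [8] and by Haeser, Hinder, and Ye [3, section 2.1], and related estimates bound the homotopy paths of Lin, Yu, and Feng [5]. Taking a convex combination of the starting point and a feasible point is also standard [12, Chapter 6]. In the present setting that choice makes one estimate valid for all $0<\lambda<1$.

Smoothness of the curve needs more than is supplied in [11]. Observation (O1) there differentiates the homotopy map with respect to the random vector $a$ while holding two auxiliary vectors $q^0,v^0$ fixed, but both are functions of $a$. If $v^0$ is also chosen at random, a short computation repairs this (see the remark after Theorem 1). For the least squares $v^0$ prescribed in [11], Lemmas 0, 3, and 4 provide the missing argument. This part is longer than the computation it corrects. The outside results used in the proofs are Sard's theorem, linear programming duality, and basic facts about manifolds and analytic functions.

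Section 2 collects notation and preliminaries, section 3 defines the homotopy map, section 4 proves the theorem, and section 5 concludes.

## 2. Notation.

Write $E^n$ for real Euclidean $n$-space, $\|\cdot\|$ for its norm, and a superscript $t$ for transposition. Vector inequalities are componentwise, and $u_T$ is the subvector of $u$ indexed by $T$.

### 2.1. The problem and the NCP functions.

The problem is to find $x\in E^n$, $y\in E^m$ solving

$$
\text{(LPCC)}\qquad \min\ c^tx+d^ty\quad\text{subject to}\quad Ax+By\geqq f,\quad 0\leqq y\perp q+Nx+My\geqq0,
$$

where $f\in E^k$. Put $\nu=n+m$, $z=(x,y)$, $e=(c,d)$, and $C=(A\ \ B)$. Throughout, the polyhedron

$$\Omega_1=\{z\mid Cz\geqq f\}$$

is assumed nonempty and bounded. It therefore has no recession direction, which means that

$$C\eta\text{ has a positive entry and a negative entry for every }\eta\neq0. \tag{2.1}$$

For $\ell=3,5$ let

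$$\hat\psi^{(\ell)}(s,\tau)=-|s-\tau|^\ell+s^\ell+\tau^\ell .$$

This function is symmetric, $C^{\ell-1}$, and positively homogeneous of degree $\ell$. For $s\geqq\tau$ it equals $s^\ell-(s-\tau)^\ell+\tau^\ell$. Hence it has the sign of $\min(s,\tau)$, both partial derivatives are positive when $s,\tau>0$, and

$$\hat\psi^{(\ell)}(s,\tau)\geqq s^\ell-s^{\ell-1}(s-\tau)\geqq(s\tau)^{\ell/2}\qquad(s\geqq\tau\geqq0). \tag{2.2}$$

In particular, for $s,h>0$ the equation $\hat\psi^{(\ell)}(s,\tau)=h$ has exactly one solution $\tau$, which is positive. Abbreviate $\hat\psi^{(3)}$ by $p$ and its partial derivatives by $p_1,p_2$.

### 2.2. A consequence of Sard's theorem.

Sard's theorem states that the critical values of a $C^\infty$ map form a null set [7]. The following consequence is standard in semianalytic geometry (see [1]); a proof is included for completeness.

**LEMMA 0.** *Let $S$ be a finite union of sets, each the common zero set of finitely many real analytic functions on an open subset of $E^i\times E^j$. If the projection of $S$ to $E^i$ is not null, then $S$ contains the graph of an analytic map defined on a nonempty open subset of $E^i$.*

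*Proof.* The common zero set of finitely many analytic functions on an analytic manifold is a countable union of analytic submanifolds. To see this, work in a connected chart. If all the functions vanish identically, there is nothing to prove. Otherwise one of them vanishes to finite order at each of its zeros. These zeros then lie on the countably many hypersurfaces $\{F=0,\ \nabla F\ne0\}$, where $F$ ranges over that function and its partial derivatives of all orders. Induction on the dimension proves the claim.

By Sard's theorem, the projection is a submersion at some point of one of the submanifolds making up $S$. There it has a local analytic right inverse. ∎

## 3. Probability-one homotopy map.

The construction is that of [11]. Call $a=(x^0,y^0,f^0,g^0,h^0)$ *admissible* if

$$y^0,\ g^0\in E^m\text{ and }f^0,\ h^0\in E^k\text{ are positive, and }\ r^0:=Cz^0-f+f^0>0,$$

where $z^0=(x^0,y^0)$. The last condition is part of the construction in [11]; without it the starting point does not exist. For $0\leqq\lambda\leqq1$ set

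$$
\begin{gathered}
\mu=1-\lambda,\qquad r=Cz-f+\mu f^0,\qquad \Omega_\lambda=\{z\mid r\geqq0\},\\
\psi_i(\lambda,z)=\hat\psi^{(5)}\big((\mu q^0+q+Nx+My)_i,\ y_i\big)-\mu g_i^0,\qquad J(\lambda,z)=\nabla_z\psi(\lambda,z).
\end{gathered}
$$

The relaxed problem (RLPCC) minimizes $e^tz$ subject to $r\geqq0$ and $\psi=0$. At $\lambda=1$ it is equivalent to (LPCC).

Three vectors are determined by $a$. The shift $q^0$ solves $\psi(0,z^0)=0$. The vector $u^0>0$ solves $p(r_i^0,u_i^0)=h_i^0$ for all $i$. With $J_0=J(0,z^0)$, the vector $v^0$ is the minimum norm least squares solution of $e-C^tu^0+J_0^tv=0$, so that

$$v^0=(J_0^t)^+(C^tu^0-e), \tag{3.1}$$

where $+$ denotes the pseudoinverse.

Let $\zeta(\lambda)=1-\tanh(60\lambda/(1-\lambda))$ for $\lambda<1$, and $\zeta(1)=0$. With $w=(z,u,v)\in E^{n+2m+k}$, the homotopy map is

$$
\rho_a(\lambda,w)=
\begin{bmatrix}
\lambda\,(e-C^tu+J^tv)+\mu\,(z-z^0)\\[2pt]
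\big(p(r_i,u_i)-\mu h_i^0\big)_{i=1}^k\\[2pt]
\psi+\zeta(\lambda)\,(v-v^0)
\end{bmatrix}.
$$

It is continuous for $0\leqq\lambda\leqq1$ and $C^2$ for $\lambda<1$. Its Jacobian matrix with respect to $(\lambda,w)$ is denoted $D\rho_a$. Three observations will be used.

(O1) At a zero with $0\leqq\lambda<1$, the second block and (2.2) give

$$r>0,\qquad u>0,\qquad u^tr\leqq\sum_i(\mu h_i^0)^{2/3}.$$

Thus $z\in\Omega_\lambda\subset\Omega_0$, and $\Omega_0$ is compact by (2.1). So $z$, $\psi$, and $J$ are bounded on the zero set.

(O2) At $\lambda=0$ the three blocks successively force $z=z^0$, $u=u^0$, and $v=v^0$. At this point $w^0$, the matrix $D_w\rho_a$ is lower triangular with positive diagonal, hence invertible.

(O3) The equation $\rho_a(1,\bar w)=0$ is the Kuhn–Tucker system of (RLPCC) at $\lambda=1$:

$$C^t\bar u=e+J(1,\bar z)^t\bar v,\qquad 0\leqq C\bar z-f\perp\bar u\geqq0,\qquad\psi(1,\bar z)=0.$$

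Following [11, (O6)], a zero curve *reaches* such a point $(1,\bar w)$ if $(\lambda,z)$ accumulates at $(1,\bar z)$ along the curve.

## 4. Convergence theorems.

### 4.1. Reaching $\lambda=1$.

In this subsection $a$ is any admissible vector, and $G=e+J^tv$.

**LEMMA 1.** *For every $z^*\in\Omega_1$ and every zero of $\rho_a$ with $0<\lambda<1$,*

$$0\leqq\mu\,u^tr^0\leqq G^t(\mu z^0+\lambda z^*-z)+\sum_i(\mu h_i^0)^{2/3}+\mu\|z^*-z^0\|^2. \tag{4.1}$$

*Proof.* The point $\hat z=\mu z^0+\lambda z^*$ satisfies $C\hat z-f+\mu f^0\geqq\mu r^0$, that is, $\mu r^0-r\leqq C(\hat z-z)$. Multiply by $u>0$ and use the first block of $\rho_a=0$:

$$\mu u^tr^0-u^tr\leqq (C^tu)^t(\hat z-z)=G^t(\hat z-z)+\frac\mu\lambda(z-z^0)^t(\hat z-z).$$

Now apply (O1) and $(z-z^0)^t(\hat z-z)\leqq\|\hat z-z^0\|^2=\lambda^2\|z^*-z^0\|^2$. ∎

**LEMMA 2.** *Let $\gamma$ be a noncompact set of zeros of $\rho_a$ that is closed in $[0,1)\times E^{n+2m+k}$.*

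(a) *If $v$ is bounded on $\gamma$, then $(\lambda,z,v)$ accumulates on $\gamma$ at some point $(1,\bar z,\bar v)$. For every such point there is a $\bar u$ with $\rho_a(1,\bar z,\bar u,\bar v)=0$.*

(b) *If $u$ is bounded on $\gamma$ and $\operatorname{rank}J(1,\cdot)=m$ on $\Omega_1$, then $v$ is bounded on $\gamma$.*

*Proof.* (a) By (O1), $G$ is bounded on $\gamma$. Since $u>0$ and $r^0>0$, (4.1) and (O2) show that $(1-\lambda)u$ is bounded. If $\sup_\gamma\lambda<1$, then $\gamma$ would be compact. Hence $(\lambda,z,v)$ has an accumulation point $(1,\bar z,\bar v)$.

At any such point, $\bar z\in\Omega_1$ by (O1), and $\psi(1,\bar z)=0$ by the third block. With $\bar G=e+J(1,\bar z)^t\bar v$, the limit of (4.1) is

$$\bar G^t(z^*-\bar z)\geqq0\qquad\text{for all }z^*\in\Omega_1.$$

So $\bar z$ minimizes $\bar G^tz$ over $\Omega_1$. Linear programming duality gives $\bar u\geqq0$ with $C^t\bar u=\bar G$ and $\bar u^t(C\bar z-f)=0$. These are the remaining conditions in (O3).

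(b) Suppose $\|v\|\to\infty$ along a sequence in $\gamma$. The third block forces $\zeta(\lambda)\to0$, so $\lambda\to1$. Along a subsequence, $z\to\bar z\in\Omega_1$ and $v/\|v\|\to\hat v\ne0$. Dividing the first block by $\|v\|$ gives $J(1,\bar z)^t\hat v=0$ in the limit, contrary to the rank assumption. ∎

### 4.2. Transversality.

It remains to show that the zero set is almost surely a smooth curve. The parameters $f^0,h^0$ will be varied, and the argument rests on the following properties of the cubic $p$.

**LEMMA 3.** *Fix $0<\mu<1$ and $\beta\in E$. Let $r,u,r^0,u^0$ be positive scalar $C^1$ functions on an open interval, satisfying*

$$r=\beta+\mu r^0,\qquad p(r,u)=\mu\,p(r^0,u^0). \tag{4.2}$$

(a) *If $u$ and $u^0$ are constant, then so is $r^0$.*

*Suppose in addition that*

$$p_1(r,u)=p_1(r^0,u^0). \tag{4.3}$$

(b) *If $u^0$ is constant, then so is $u$.*

(c) *If $\beta\ne0$ and $u^0$ is not constant, then $u$ is not an affine function of $u^0$.*

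*Proof.* The two polynomial pieces of $p$ are

$$p(s,\tau)=\begin{cases}2s^3-3s^2\tau+3s\tau^2,&s\leqq\tau,\\ 3\tau(s-\tau/2)^2+\tfrac54\tau^3,&s\geqq\tau.\end{cases}$$

(a) If $r^0$ varies, then on some subinterval (4.2) is an identity between polynomials in $r^0$. The cubic coefficient is $2\mu^3$ or $0$ on the left, and $2\mu$ or $0$ on the right. So both sides are quadratic. Their leading coefficients give $u^0=\mu u$, and their minimum values give $u^3=\mu(u^0)^3$. Thus $\mu^4=1$, a contradiction.

(b) Differentiating (4.2) and using (4.3) gives

$$u'=\kappa\,(u^0)',\qquad\text{where }\kappa=\mu\,p_2(r^0,u^0)/p_2(r,u).$$

(c) Suppose $u$ is affine in $u^0$, and restrict to a subinterval where $(u^0)'\neq0$. There $\kappa$ is the slope, so $\kappa u^0-u$ is constant. Euler's identity $3p=sp_1+\tau p_2$, applied to both sides of (4.2), gives

$$\beta\,p_1(r,u)/p_2(r,u)=\kappa u^0-u .$$

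Hence $p_1/p_2$ is constant along $(r,u)$.

Both $p_1/p_2$ and $p^2/p_1^3$ depend only on $\alpha=s/\tau$. For $\alpha\leqq1$ they equal

$$\frac{2\alpha^2-2\alpha+1}{2\alpha-\alpha^2}\quad\text{and}\quad\frac{(2\alpha^3-3\alpha^2+3\alpha)^2}{27(2\alpha^2-2\alpha+1)^3},$$

and for $\alpha\geqq1$ they equal

$$\frac{2\alpha-1}{\alpha^2-2\alpha+2}\quad\text{and}\quad\frac{(3\alpha^2-3\alpha+2)^2}{27(2\alpha-1)^3}.$$

Each therefore takes any value at only finitely many $\alpha$. It follows that $r/u$ is constant. By (4.2) and (4.3), $p^2/p_1^3$ is then constant along $(r^0,u^0)$, so $r^0/u^0$ is constant. By (4.2) and homogeneity, so is $u/u^0$. Thus the nonzero constant $\beta=r-\mu r^0$ is a fixed multiple of the nonconstant function $u^0$, which is impossible. ∎

**LEMMA 4.** *For almost all admissible $a$, the matrix $D\rho_a$ has full rank at every zero of $\rho_a$ with $0\leqq\lambda<1$.*

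*Proof.* The case $\lambda=0$ is (O2). Suppose that, for a nonnull set of admissible $a$, the system

$$\rho_a(\lambda,w)=0,\qquad \xi^tD\rho_a(\lambda,w)=0,\qquad\xi^t\xi=1 \tag{4.4}$$

has a solution with $0<\lambda<1$. Regard $q^0,u^0,v^0$ as further unknowns, and adjoin their defining equations. For $v^0$ these are $J_0(e-C^tu^0+J_0^tv^0)=0$ and $v^0=J_0\chi$, with an auxiliary unknown $\chi$. Once the sign ($-$, $0$, or $+$) of $s-\tau$ is specified in each occurrence of $\hat\psi^{(\ell)}(s,\tau)$, the result is a system of analytic equations on an open set. By Lemma 0, (4.4) has a solution $(\lambda,w,\xi)$, with $0<\lambda<1$, depending smoothly on $a$ in a nonempty open set.

Fix $z^0$ and $g^0$ at a point of this set. This fixes $q^0$, $J_0$, and the functions $\psi,J$. Since $p_2>0$, the remaining parameters $(f^0,h^0)$ can be replaced by the $C^2$ coordinates $b=(r^0,u^0)$, which range over an open subset of $E^{2k}$. The second block of $\rho_a=0$ now says that (4.2) holds for each index $l$, with

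$$\beta_l=\big(C(z-\mu z^0)-\lambda f\big)_l .$$

The other two blocks give

$$C^tu=e+J^t\big(v^0-\psi/\zeta\big)+\frac\mu\lambda(z-z^0). \tag{4.5}$$

By (3.1), for fixed $(\lambda,z)$ the right side of (4.5) is an affine function of $u^0$ alone.

*Step 1: two indices satisfy* (4.3). Partition $\xi=(\eta,\omega,\theta)$ according to the blocks of $\rho_a$. The $u$ and $v$ columns of $\xi^tD\rho_a=0$ read

$$\omega_l\,p_2(r_l,u_l)=\lambda(C\eta)_l,\qquad \zeta\theta=-\lambda J\eta .$$

Hence $\eta\ne0$. By (2.1), after shrinking the domain of $b$, there are fixed indices $i\ne j$ for which $(C\eta)_i$ and $(C\eta)_j$ never vanish. Then $\omega_i$ and $\omega_j$ never vanish either.

Differentiate the identity $\rho_a(\lambda(b),w(b))=0$ with respect to $r_l^0$ and multiply by $\xi^t$. The terms involving $D\rho_a$ drop out, leaving

$$\mu\,\omega_l\big(p_1(r_l,u_l)-p_1(r_l^0,u_l^0)\big)=0.$$

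So (4.3) holds identically for the indices $i$ and $j$.

*Step 2: this is impossible.* By (2.1), $C$ still has rank $\nu$ after row $j$ is deleted. Choose $\nu$ independent rows other than row $j$, and let $T$ index the $k-\nu-1$ remaining rows other than $j$. Then $u$ is a linear function of $(C^tu,u_T,u_j)$. Lemma 3(b) for the index $j$, together with (4.5), yields the following.

$(*)$ *Along any $C^1$ curve of parameters $b$ on which $\lambda$, $z$, $u_T$, and $u_j^0$ are constant, $u$ is an affine function of $u^0$.*

Consider the map $\Phi(b)=(\lambda,z,u_T,u^0)$, which has $1+\nu+(k-\nu-1)+k=2k$ components. Suppose its Jacobian matrix were singular everywhere. By the constant rank theorem, applied near a point of maximal rank, $\Phi$ would be constant along a nonconstant curve. On that curve $u^0$ is constant, $u$ is constant by $(*)$, and $r^0$ is constant by Lemma 3(a). So $b$ is constant, a contradiction.

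The components of $\Phi$ are therefore coordinates on some open set. Since row $i$ of $C$ is nonzero, this set contains a point with $\beta_i\ne0$. From that point vary the coordinate $u_i^0$ alone. By $(*)$, $u_i$ is an affine function of $u_i^0$, which contradicts Lemma 3(c). ∎

### 4.3. The main theorem.

**THEOREM 1** ([11, Theorem 1]). *Let $\Omega_1$ be nonempty and bounded, and let $\operatorname{rank}\nabla_z\psi(1,z)=m$ for all $z\in\Omega_1$. Then for almost all admissible $a$ there is a $C^1$ zero curve $\gamma$ of $\rho_a$, starting at $(0,x^0,y^0,u^0,v^0)$, with the following properties.*

(i) *$D\rho_a$ has full rank along $\gamma$.*

(ii) *$\gamma$ neither returns to $\lambda=0$, nor crosses itself, nor meets any other component of the zero set. Its arc length is finite in each compact subset of $[0,1)\times E^{n+2m+k}$.*

(iii) *If $u$ or $v$ is bounded along $\gamma$, then $\gamma$ reaches a point $(1,\bar x,\bar y,\bar u,\bar v)$, and $(\bar x,\bar y,\bar u,\bar v)$ is a Kuhn–Tucker point of* (RLPCC) *at $\lambda=1$.*

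*Proof.* Take $a$ as in Lemma 4. By the implicit function theorem and (O2), the zero set is a closed, embedded, one-dimensional $C^2$ submanifold of $[0,1)\times E^{n+2m+k}$. Its only boundary point is $(0,w^0)$, and it has no other point with $\lambda=0$. Let $\gamma$ be the component containing $(0,w^0)$. A connected one-manifold with exactly one boundary point is a half-open interval [7, Appendix]. Thus $\gamma$ is a closed, noncompact, embedded arc, which gives (i) and (ii).

In either case of (iii), $v$ is bounded along $\gamma$, by hypothesis or by Lemma 2(b). Lemma 2(a) and (O3) complete the proof. When $u$ is bounded, $\gamma$ itself is bounded, and by continuity $(1,\bar w)$ may be taken to be an accumulation point of $\gamma$. ∎

*Remark.* If $v^0$ is chosen at random instead of by (3.1), Lemmas 0, 3, and 4 are unnecessary. Use $q^0$ as a parameter in place of $g^0$, which is a smooth change of coordinates. For $\lambda<1$, the derivative of $\rho_a$ with respect to $(z^0,h^0,v^0)$ is then block triangular, with diagonal blocks $-\mu I$, $-\mu I$, $-\zeta I$. The parametrized Sard's theorem [2] says that if zero is a regular value of a $C^2$ map from an open subset of $E^i\times E^{j+1}$ to $E^j$, then it remains a regular value when the first argument is fixed at almost any point. This computation and section 4.1 therefore prove the conclusions of Theorem 1 for almost all pairs $(a,v^0)$. The pairs satisfying (3.1) form a null set, which is why section 4.2 is needed for the theorem as stated.

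## 5. Conclusions.

The convergence assertion of [11] follows from the single inequality (4.1). For $\lambda<1$ its left side controls the multiplier $u$. As $\lambda\to1$ its right side becomes the optimality condition of a linear program, whose dual supplies $\bar u$. The proof also shows that the rank hypothesis is used only to pass from bounded $u$ to bounded $v$. If $\Omega_1$ is nonempty and bounded and $v$ is bounded along $\gamma$, then every accumulation point of $(\lambda,z,v)$ at $\lambda=1$ extends to a Kuhn–Tucker point, with no rank hypothesis. As in [11], boundedness of one of the multipliers remains an assumption.
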